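# An exponential lower bound for distributed time aggregation under every proper partition and update order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed time aggregation solves an average cost Markov decision process (MDP) by partitioning the state space, optimising exactly over the frontier states that link the subsets, and improving the policy in their interiors. The user chooses the partition and the order of the updates, and might also solve the interiors to optimality or store earlier policies for reuse. We show that no combination of these choices gives a polynomial algorithm. For each $k\ge2$ we construct an ergodic MDP with $13k+8$ states, at most four actions per state and data of polynomial bit length. From a specified initial policy, at least 99% of the initial optimality gap remains in round $2^k-1$. The partition may change in every round, provided that it has both frontier and interior states. The updates may be scheduled with full knowledge of the optimal policy, provided that each is greedy on a whole interior and uses the values of the embedded problem. For a fixed partition with $m\ge2$ non-empty interiors of at most $d\ge6$ states, and at most four actions per state, we also show that the best schedule needs $m\,2^{\Theta(d)}$ single-subset rounds in the worst case.

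*Keywords:* Markov decision processes, Dynamic programming, time aggregation, state space decomposition, lower bounds

## 1. Introduction

Time aggregation (Cao et al., 2002) replaces a large Markov decision process (MDP) by a semi-Markov decision process embedded in a small set of states. Arruda & Fragoso (2015) reach an optimal policy by alternating the solution of the embedded problem with policy improvement on the remaining states. Alexandre et al. (2025) distribute this computation. They partition the state space, embed the process in the *frontier* states, which can be entered from another subset, and improve the *interiors* of the subsets separately. They prove finite convergence, report a fast approach to the optimum in experiments, and suggest that heuristics such as prioritised sweeping could guide the order of the updates.

Their method has several natural improvements. One could search for a better partition or a better order. One could optimise an interior completely, or jointly with the frontier. One could also keep all earlier interior policies available to the embedded problem, in the spirit of Dantzig–Wolfe decomposition (Kushner & Chen, 1974), policy caches (Parr, 1998) and macro-actions (Hauskrecht et al., 1998). We ask how much these options can achieve together in the worst case.

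The closest results concern policy iteration. Fearnley (2010), adapting a construction of Friedmann (2009), proved an exponential lower bound for Howard's algorithm. Zhong & Ye (2026) obtained one for deterministic MDPs with a constant number of actions per state. Exponential bounds are also known for round-robin switching (Avis & Friedmann, 2017) and for all combinations of three classical rules (Disser & Mosis, 2023). Disser et al. (2026) give a subexponential bound for deterministic memoryless rules that see only certain rankings of the improving actions. Each of these results restricts the rule that selects the updates, and none allows subproblems to be solved exactly. Placing a hard instance of policy iteration inside one subset does not answer our question, since a single exact optimisation of that subset removes the difficulty.

For methods that retain earlier solutions, Kelley's cutting-plane method is known to be exponentially slow on general convex functions (Nesterov, 2004, Section 3.3.2). Klein & Young (2015) give polynomial lower bounds for Dantzig–Wolfe-type methods on packing and covering problems. Neither result concerns MDPs.

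This work constructs one family of MDPs that is hard for all the options above at once. The bound holds even if the order is chosen with knowledge of the optimal policy, the partition is redesigned in every round, and all but an arbitrarily small fixed fraction of the states are optimised exactly each time. It also applies to merely approaching the optimum. To the best of our knowledge, no earlier superpolynomial bound for a decomposition method on MDPs holds for every update order with exact subproblem solutions.

The instance is a binary counter. From Friedmann (2009) and Fearnley (2010) we take the idea of storing a digit in an almost closed cycle, whose large benefit looks small to a greedy step. Cycles that close only when several states cooperate appear in Friedmann et al. (2011). We add two mechanisms. First, the frontier acts as a logic circuit that waits for the slowest subset, so the order of the updates gives no advantage. Second, each interior policy records the counter in both binary and Gray code, so stored policies lose their value as the counter advances.

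The text proceeds as follows. Section 2 defines the class of algorithms and Section 3 constructs the instances. Section 4 proves the lower bound. Section 5 shows that its order is sharp and discusses its scope, and Section 6 concludes. Appendix A contains a perturbation estimate.

## 2. Problem statement

Consider an MDP with a finite state space $S$, finite action sets $A(i)$ and transition probabilities $p_{ij}^a$, which is ergodic under every stationary policy $\mathcal L$. We maximise rewards $r(i,a)$. Subtracting them from a large constant gives an equivalent problem with non-negative costs and the same optimality gaps. Let $\eta^{\mathcal L}$ be the long-term average reward of $\mathcal L$ and let $\eta^*=\max_{\mathcal L}\eta^{\mathcal L}$. For $W:S\to\mathbb R$, write

$$Q(i,a;W)=r(i,a)+\sum_{j\in S}p_{ij}^aW(j).$$

**Definition 1** (Proper partition). *Let $\{B_1,\dots,B_n\}$ be a partition of $S$. As in Alexandre et al. (2025), a state $j\in B_l$ is a frontier state if $p_{ij}^a>0$ for some $i\notin B_l$ and $a\in A(i)$. Let $F$ be the set of frontier states, and call $I_l=B_l\setminus F$ the interior of $B_l$. The partition is proper if $\emptyset\ne F\ne S$.*

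If $F=\emptyset$, there is no embedded problem. If $F=S$, the embedded problem is the original MDP.

### 2.1. Time aggregation with a cache of policies

Given $V:F\to\mathbb R$, a scalar $\eta$ and a policy $\mathcal L$, let $V^{\mathcal L}$ be the unique extension of $V$ to $S$ such that

$$V^{\mathcal L}(i)=Q(i,\mathcal L(i);V^{\mathcal L})-\eta,\qquad i\notin F. \tag{1}$$

A *cache* is a non-empty set $\mathcal D$ of policies. The embedded problem with cache $\mathcal D$ is to find $(V,\eta)$ such that

$$V(i)=\max_{a\in A(i),\ \mathcal L\in\mathcal D}Q(i,a;V^{\mathcal L})-\eta,\qquad i\in F. \tag{2}$$

This is the optimality equation of a semi-Markov decision process on $F$. At each frontier state, the controller selects an action together with a cached policy to follow until the next visit to $F$. The embedded chains are irreducible, so a solution exists and $\eta$ is the best average reward of such strategies (Puterman, 2005, Chapter 11). In particular,

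$$\max_{\mathcal L\in\mathcal D}\eta^{\mathcal L}\le\eta\le\eta^*. \tag{3}$$

With one cached policy, Eq. (2) is the usual time aggregated problem.

### 2.2. A general class of distributed algorithms

**Algorithm 1** Generalised distributed time aggregation

Start from a policy $\mathcal L_0$. In round $s=1,2,\dots$:

1. Choose a proper partition, and a cache $\mathcal D\subseteq\{\mathcal L_0,\dots,\mathcal L_{s-1}\}$ that contains $\mathcal L_{s-1}$.
2. Solve (2) and set $\eta_s=\eta$. Let $\mathcal L$ take maximising actions on $F$ and agree with $\mathcal L_{s-1}$ elsewhere.
3. Repeat any finite number of times, possibly zero: choose a subset $B_l$ and, simultaneously for all $i\in I_l$, replace $\mathcal L(i)$ by a maximiser of $Q(i,\cdot\,;V^{\mathcal L})$.
4. Set $\mathcal L_s=\mathcal L$.

A *run* is any sequence of these choices, however they are computed. The class includes the following variations.

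i) A fixed partition, $\mathcal D=\{\mathcal L_{s-1}\}$ and one improvement per round give the algorithm of Alexandre et al. (2025), with any order of the subsets. Improving every subset once per round gives their multi-cluster variant.

ii) Repeating Step 3 on $I_l$ solves that interior exactly for the current frontier values.

iii) Splitting a subset into singletons puts all its states in the frontier. Step 2 can therefore optimise jointly over $F$ and any union of subsets that leaves some interior state out.

iv) Keeping every policy and using ii) gives column generation, with the columns for all frontier states of a subset added together.

## 3. A family of hard Markov decision processes

Fix integers $k,m\ge2$, and set

$$M=24k^2m,\qquad \alpha_j=M^{3j+1},\qquad K_j=M^{3j+3},\qquad \epsilon=\frac1{MK_k},\qquad \zeta=\epsilon^5. \tag{4}$$

Thus $K_j=M^2\alpha_j$ and $\alpha_{j+1}=MK_j$. The state space has three parts:

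- a *rest state* $\omega$;
- a *core* $C$ of $5k+3$ states: a reference state $o$, *hubs* $h_0,\dots,h_{k+1}$, and *gates* $g_j^1,g_j^2,g_j^3,g_j^4$ for $1\le j\le k$;
- $m$ identical *modules*, each with *ports* $e_0,\dots,e_{k+1}$ and *decision states* $u_j,y_j,z_j$ for $1\le j\le k$.

### 3.1. Actions with prescribed relative values

Let $\varphi(x)=\varphi_0+\sum_{i\in C\setminus\{o\}}\varphi_ix(i)$ be an affine form with $\|\varphi\|:=\sum_{i\in C\setminus\{o\}}|\varphi_i|<1/(2|C|)$. Define the action $\langle\varphi\rangle$ to have reward $\varphi_0$ and to move

- to $\omega$ with probability $1/2$;
- to each $i\in C\setminus\{o\}$ with probability $1/(2|C|)+\varphi_i$;
- to $o$ with the remaining probability.

All these probabilities are positive. Adding a uniform term to signed coefficients in this way is an old device in the theory of stochastic automata (Turakainen, 1969).

Given $x:C\to\mathbb R$ with $x(o)=0$, let $\bar x$ be its mean over $C$. Put $W(\omega)=0$ and $W(i)=\bar x+x(i)$ on $C$. Then $W$ has mean $2\bar x$ on $C$, and

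$$Q(i,\langle\varphi\rangle;W)=\bar x+\varphi(x). \tag{5}$$

We call a value minus $\bar x$ a *relative value*. The relative value of $\langle\varphi\rangle$ is therefore $\varphi(x)$.

Let $[i]$ denote the action that moves to $i$ with zero reward. A convex combination of actions denotes the single action with the averaged reward and transition probabilities.

### 3.2. The construction

We use the following affine forms, for $1\le j\le k$, with $b_{k+1}=0$:

$$\rho=-x(h_0),\qquad b_j=\frac{M\big(x(g_j^1)-x(g_j^2)\big)}{K_j},\qquad \nu_j=\sum_{q<j}(1-b_q),$$

$$c_j=\frac{x(g_j^3)}{M^2},\qquad w_j=\frac{x(g_j^4)}{M}. \tag{6}$$

The vector $b$ will hold the binary digits of a counter, and $w$ a Gray code. The quantity $\rho$ will be positive while some module has not yet recorded $b$.

**Definition 2** (The instance). *The MDP $\mathbf M(k,m)$ has the regular actions in Table 1, where $Y=\frac1k\sum_{q=1}^k[y_q]$ and moves between module states stay in the same module. Each hub and each module state also has a penalty action $\frac12Z+\frac12\langle-1/\epsilon\rangle$. At a hub, $Z$ is its regular action. At a module state, $Z$ moves uniformly over that module with zero reward.*

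Table 1: Regular actions ($1\le j\le k$ unless indicated)

| State | Actions |
|---|---|
| $\omega$ | reward $0$; stay with probability $1-\zeta$, otherwise move uniformly on $C$ |
| $o$ | $\langle0\rangle$ |
| $h_j$, $0\le j\le k+1$ | reward $0$; move to the port $e_j$ of a uniformly chosen module |
| $g_j^1$ | $\langle0\rangle$ and $\langle(x(h_j)-K_j)/M\rangle$ |
| $g_j^2$ | $\langle0\rangle$ and $\langle(x(h_j)-2K_j)/M\rangle$ |
| $g_j^3$ | $\langle M^2b_j\rangle$ and $\langle M^2(1-\nu_j)-\rho/M\rangle$ |
| $g_j^4$ | $\langle M(c_j-b_{j+1})\rangle$ and $\langle M(b_{j+1}-c_j)\rangle$ |
| $e_0$ | $Y$ |
| $e_j$ | $[u_j]$ |
| $e_{k+1}$ | $\frac1k\sum_{q=1}^k[z_q]$ |
| $y_j$ | $\mathsf 0=\langle-k\alpha_jb_j\rangle$ and $\mathsf 1=\langle-k\alpha_j(1-b_j)\rangle$ |
| $z_j$ | $\mathsf 0=\langle-kw_j\rangle$ and $\mathsf 1=\langle-k(1-w_j)\rangle$ |
| $u_j$ | $\mathsf{even}=\frac1k\langle0\rangle+\frac1k\sum_{q\ne j}[z_q]$ |
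| | $\mathsf{odd}=\frac12Y+\frac12\langle4\nu_j-2-2\rho/M\rangle$ |
| | $\mathsf{lock}=(1-\epsilon)[h_j]+\frac\epsilon2Y+\frac\epsilon2\langle6K_j\rangle$ |

### 3.3. Properties of the instance

**Lemma 1.** *The MDP $\mathbf M(k,m)$ is well defined and ergodic under every stationary policy. It has $5k+4+m(4k+2)$ states and at most four actions per state. Its rewards and probabilities are rationals of $O(k\log(km))$ bits, and $|r|\le1/\epsilon$. Under any history-dependent strategy, the expected time to reach $\omega$ is at most $12/\epsilon$.*

*Proof.* We have $\|b_j\|=2M/K_j\le2M^{-5}$. The forms at $y_j$ have norm $2k/M$, those at $z_j$ have norm $k/M$, and all others have norm at most $3/M$. Since $3/M\le 2k/M\le1/(24k)<1/(2|C|)$, every action is well defined. The bounds on the size and rewards follow from (4) and Definition 2.

Every action at $o$, a gate or a decision state reaches $\omega$ in one step with probability at least $\epsilon/4$. So does every penalty action. Regular actions lead from hubs to ports and from ports to decision states. Hence $\omega$ is reached within three steps with probability at least $\epsilon/4$, which gives the time bound.

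The state $\omega$ has a self-loop and leads to all of $C$. Under either action, a hub leads to all its ports, and a port leads to all successors of its regular action. These successors cover the decision states. Every policy is therefore irreducible and aperiodic. ∎

Given a partition, call a module *hidden* if it lies within one subset, and *exposed* otherwise.

**Lemma 2.** *For every proper partition, $F$ contains $C\cup\{\omega\}$ and all exposed modules. The decision states of a hidden module lie in one interior, and at least one module is hidden.*

*Proof.* Each state of $C\cup\{\omega\}$ can be entered in one step from every state. As $F\ne\emptyset$, there are at least two subsets, so these states are in $F$. Each module state can be entered from every state of its module, so exposed modules are in $F$. A decision state can be entered only from its own module, so it is interior if that module is hidden. Finally, $F\ne S$ implies that some module is hidden. ∎

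The *natural partition* consists of $C\cup\{\omega\}$ and the $m$ modules. It has $m$ non-empty interiors, each with $3k$ states.

### 3.4. Counting policies

For $0\le t<2^k$, write $t=\sum_{j=1}^k\beta_j(t)2^{j-1}$ in binary and put $\beta_{k+1}(t)=0$. The Gray code of $t$ is $\gamma_j(t)=|\beta_j(t)-\beta_{j+1}(t)|$, $1\le j\le k$. It has two elementary properties.

**(G1)** The digit $\beta_j(t)$ is the parity of $\sum_{q\ge j}\gamma_q(t)$. Hence two distinct integers with the same $j$th binary digit have Gray codes that differ at some position other than $j$.

**(G2)** The codes $\gamma(t)$ and $\gamma(t+1)$ differ exactly at the position of the lowest zero digit of $t$.

**Definition 3** (Counting policies). *For $0\le v\le2^k$, the module policy $\sigma_v$, said to have index $v$, uses the regular action at each port, the action $\beta_j(\lfloor v/2\rfloor)$ at $y_j$, and the action $\gamma_j(\lceil v/2\rceil)$ at $z_j$. At $u_j$ it uses $\mathsf{lock}$ if $\beta_j(\lfloor v/2\rfloor)=1$ or $\beta_j(\lceil v/2\rceil)=1$. Otherwise it uses $\mathsf{even}$ or $\mathsf{odd}$, according to the parity of $v$.*

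Each increment takes two steps, as Table 2 illustrates. The first locks the lowest zero digit and updates the Gray code. The second unlocks the lower digits and updates the binary record.

Table 2: Counting policies for $k=3$ (E, O and L stand for even, odd and lock)

| $v$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $u_3u_2u_1$ | EEE | OOL | EEL | OLL | ELE | OLL | ELL | LLL | LEE |
| $y_3y_2y_1$ | 000 | 000 | 001 | 001 | 010 | 010 | 011 | 011 | 100 |
| $z_3z_2z_1$ | 000 | 001 | 001 | 011 | 011 | 010 | 010 | 110 | 110 |

Fix $x$ and evaluate a module under $\sigma_v$, with $\eta=0$ and with the values $W$ of Section 3.1 on $C\cup\{\omega\}$. Let $U_j(v)$ be the relative value of the port $e_j$, which is an affine function of $x$. When $b$ and $w$ are binary vectors, Eq. (5) gives

$$U_0(v)=-\Delta_v,\qquad \Delta_v:=\sum_{q=1}^k\alpha_q\big|\beta_q(\lfloor v/2\rfloor)-b_q\big|,\qquad -k\le U_{k+1}(v)\le0. \tag{7}$$

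The relative values of $\mathsf{even}$, $\mathsf{odd}$ and $\mathsf{lock}$ at $u_j$ are then, respectively,

$$\begin{aligned}
E_j(v)&=-\sum_{q\ne j}\big|\gamma_q(\lceil v/2\rceil)-w_q\big|,\\
O_j(v)&=2\nu_j-1-\rho/M-\Delta_v/2,\\
\Lambda_j(v)&=(1-\epsilon)x(h_j)+\epsilon\,(3K_j-\Delta_v/2).
\end{aligned}\tag{8}$$

For $1\le j\le k$, $U_j(v)$ is the one selected by $\sigma_v$.

## 4. The lower bound

We first show that, while one module is confined to $\sigma_0,\dots,\sigma_\tau$, the greedy choice in every module is $\sigma_{\tau+1}$. We then apply this to a round of Algorithm 1.

### 4.1. The values within one phase

Fix $0\le\tau\le2^k-1$ and call an index $v$ *old* if $v\le\tau$. A *menu* is a set $\mathcal M\subseteq\{0,\dots,\tau+1\}^m$ such that

**(M1)** every tuple in $\mathcal M$ contains an old index;

**(M2)** some tuple in $\mathcal M$ belongs to $\{\tau,\tau+1\}^m$.

A menu lists the combinations of module policies available at a hub. Given menus $\mathcal M_0,\dots,\mathcal M_{k+1}$, consider the system

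$$\begin{aligned}
x(g)&=\max\{\varphi(x):\langle\varphi\rangle\in A(g)\}&&\text{for every gate }g,\\
x(h_j)&=\max_{(v_1,\dots,v_m)\in\mathcal M_j}\ \frac1m\sum_{\mu=1}^mU_j(v_\mu),&&0\le j\le k+1.
\end{aligned}\tag{9}$$

**Lemma 3.** *Let $t=\lceil\tau/2\rceil$ and $t'=\lceil(\tau+1)/2\rceil$. System (9) has a solution with $x(o)=0$ and the following properties.*

*(a) We have $b=\beta(t)$ and $w=\gamma(t')$.*

*(b) If a module is evaluated under $\sigma_\tau$ or $\sigma_{\tau+1}$, then at each decision state the action of $\sigma_{\tau+1}$ exceeds every other regular action in value by at least $\epsilon$.*

*(c) If $t<2^\kappa$ with $1\le\kappa\le k$, then $-2\alpha_\kappa\le x(i)\le3K_\kappa$ for all $i\in C$. Moreover, $x(h_j)\ge2K_j$ whenever $\beta_j(t)=1$.*

*Proof.* We substitute $b=\beta(t)$ and $w=\gamma(t')$ in the hub equations and solve them. We then check that the gate equations reproduce these vectors. After the substitution, (b) is immediate at $y_j$ and $z_j$, because $\lfloor(\tau+1)/2\rfloor=t$.

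The equations for $h_0$ and $h_{k+1}$ are now explicit, and $\Delta_{\tau+1}=0$. If $\tau$ is even, then $\Delta_\tau=0$ as well. If $\tau$ is odd, every old $v$ has $\lfloor v/2\rfloor<t$ and hence $\Delta_v\ge\alpha_1$. By (M2) and (M1), respectively,

$$\rho=0\quad(\tau\text{ even}),\qquad \rho\ge\alpha_1/m\ge M^3\quad(\tau\text{ odd}). \tag{10}$$

For $1\le j\le k$, the hub equation has the form $x(h_j)=\Psi_j(x(h_j))$, where $\Psi_j$ is non-decreasing and a contraction with modulus $1-\epsilon$. Its unique fixed point is at most $\lambda$ if $\Psi_j(\lambda)\le\lambda$, and at least $\lambda$ if $\Psi_j(\lambda)\ge\lambda$. Note that $E_j(v)\le0$ and $O_j(v)\le2k$ for all $v$.

*Digits equal to one.* Suppose $\beta_j(t)=1$. Both $\sigma_\tau$ and $\sigma_{\tau+1}$ lock $u_j$. The integers $t-1$ and $t$ agree above digit $j$, so $\Delta_\tau\le2\alpha_j$. By (8) and (M2), $\Psi_j(2K_j)\ge2K_j$. Also $\Psi_j(3K_j)\le3K_j$. Thus

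$$2K_j\le x(h_j)\le3K_j. \tag{11}$$

For $v\in\{\tau,\tau+1\}$ we obtain $\Lambda_j(v)\ge2K_j$, which proves (b) at $u_j$.

*Digits equal to zero.* Suppose $\beta_j(t)=0$. We first claim that

$$\Delta_v\ge MK_j\quad\text{if }v\text{ is old and }\sigma_v\text{ locks }u_j. \tag{12}$$

Indeed, some $t''\in\{\lfloor v/2\rfloor,\lceil v/2\rceil\}$ has $\beta_j(t'')=1$. As $t''\le t$ and $\beta_j(t)=0$, we have $\lfloor t''/2^j\rfloor<\lfloor t/2^j\rfloor$. Since $\lfloor v/2\rfloor\le t''$, the integer $\lfloor v/2\rfloor$ differs from $t$ in a digit above $j$. This gives $\Delta_v\ge\alpha_{j+1}=MK_j$.

Call $j$ the *carry* if $\tau$ is even and $\nu_j=0$. If $j$ is not the carry, then $\sigma_{\tau+1}$ does not lock $u_j$. In that case we claim that there is $\theta_j\in[0,2k]$ such that:

- under both $\sigma_\tau$ and $\sigma_{\tau+1}$, the action $\sigma_{\tau+1}(u_j)$ has relative value $\theta_j$, and the other of $\mathsf{even}$ and $\mathsf{odd}$ has relative value at most $\theta_j-1$;
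- every old $v$ for which $\sigma_v$ does not lock $u_j$ has $U_j(v)\le\theta_j-1$.

For odd $\tau$, take $\theta_j=0$. Here $t'=t$, so $E_j(\tau)=E_j(\tau+1)=0$, while (10) gives $O_j(v)\le-1$ for all $v$. If an old $\sigma_v$ uses $\mathsf{even}$ at $u_j$, then $v/2<t$ and $\beta_j(v/2)=0$. Hence $E_j(v)\le-1$ by (G1).

For even $\tau$, take $\theta_j=2\nu_j-1\ge1$. Then $O_j(\tau)=O_j(\tau+1)=\theta_j$, and $E_j(v)\le0$ for all $v$. An old odd $v$ has $\lfloor v/2\rfloor<t$, so $O_j(v)\le\theta_j-\alpha_1/2$. This proves the claim.

Now set $\lambda_j=1$ if $j$ is the carry, and $\lambda_j=\theta_j-4\epsilon K_j$ otherwise. Since $\epsilon K_j\le1/M$, we have $\lambda_j\ge-1$. At $x(h_j)=\lambda_j$ the following bounds hold in both cases.

- For the index $\tau+1$, $U_j(\tau+1)\le\lambda_j+4\epsilon K_j$.
- For an old index that does not lock $u_j$, $U_j(v)\le\lambda_j-\frac12\le\lambda_j-4m\epsilon K_j$. For the carry, this holds because $E_j(v)\le0$ and $O_j(v)\le-1$.
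- For an old index that locks $u_j$, Eq. (12) gives $U_j(v)\le\lambda_j+\epsilon(4K_j-MK_j/2)\le\lambda_j-4m\epsilon K_j$.

By (M1), the average over each tuple is at most $\lambda_j$. Therefore

$$x(h_j)\le\lambda_j\le2k<K_j. \tag{13}$$

If $j$ is not the carry, it follows for every $v$ that

$$\Lambda_j(v)\le(1-\epsilon)\lambda_j+3\epsilon K_j\le\theta_j-\epsilon K_j+\epsilon\le\theta_j-\epsilon .$$

Together with the claim, this proves (b) at $u_j$.

If $j$ is the carry, then $U_j(\tau)=E_j(\tau)=0$ by (G2), and $\sigma_{\tau+1}$ locks $u_j$ with $\Delta_{\tau+1}=0$. So (M2) gives $\Psi_j(0)\ge0$, and $x(h_j)\ge0$. For $v\in\{\tau,\tau+1\}$ we obtain $\Lambda_j(v)\ge3\epsilon K_j$, whereas $E_j(v)\le0$ and $O_j(v)=-1$. Again (b) holds.

*The gates.* Define the values of $g^1,g^2,g^3,g^4$ by their equations, in this order. By (11) and (13), $x(g_j^1)-x(g_j^2)=\beta_j(t)K_j/M$, so $b=\beta(t)$. The remaining equations read

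$$c_j=\max\{b_j,\ 1-\nu_j-\rho/M^3\},\qquad w_j=|c_j-b_{j+1}|.$$

If $\tau$ is odd, (10) gives $c=b$ and $w=\gamma(t)=\gamma(t')$. If $\tau$ is even, $c$ differs from $b$ exactly at the carry. Then $w$ differs from $\gamma(t)$ exactly there, and $w=\gamma(t+1)=\gamma(t')$ by (G2). We have thus solved (9) and proved (a).

*The bounds.* If $t<2^\kappa$, then $\Delta_v\le2\alpha_\kappa$ for all $v\le\tau+1$, and so $0\le\rho\le2\alpha_\kappa$. Eq. (8) gives $\Psi_j(-2\alpha_\kappa)\ge-2\alpha_\kappa$. With (7), (11) and (13), this proves (c) at the hubs. The gate values lie between $0$ and $\max\{2K_\kappa/M,M^2\}$, which completes the proof. ∎

### 4.2. One round of Algorithm 1

Call a history $\mathcal L_0,\dots,\mathcal L_{s-1}$ *orderly* if every module always uses a counting policy, no module's index ever decreases, and the indices in $\mathcal L_{s-1}$ differ by at most one. The *phase* of round $s$ is the least index, in $\mathcal L_{s-1}$, of a module that is hidden in round $s$. It exists by Lemma 2.

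**Lemma 4.** *Suppose that the history is orderly and round $s$ has phase $\tau\le2^k-1$. In $\mathcal L_s$, the exposed modules and the hidden modules whose subsets were improved have index $\tau+1$. All other modules are unchanged, and the history remains orderly. Moreover,*

$$|\eta_s-2\zeta\bar x|\le\zeta \tag{14}$$

*for a vector $x$ that satisfies Lemma 3(c) with $t=\lceil\tau/2\rceil$.*

*Proof.* All indices in the history are at most $\tau+1$, and the hidden modules currently have index $\tau$ or $\tau+1$. For each hub $h_j$, let $\mathcal M_j$ consist of the tuples formed as follows:

- exposed modules receive the index $\tau+1$;
- hidden modules with $e_j\notin F$ receive their indices from one common cached policy;
- each hidden module with $e_j\in F$ receives its index from any cached policy.

A hidden module with current index $\tau$ has only old indices in the cache, so (M1) holds. Taking $\mathcal L_{s-1}$ throughout gives (M2). Let $x$ be the solution provided by Lemma 3.

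Define $V_0$ on $F$ as follows. Put $V_0(\omega)=0$ and $V_0(i)=\bar x+x(i)$ on $C$. On exposed modules, use the values under $\sigma_{\tau+1}$. At a frontier port $e_j$ of a hidden module, use $\bar x+\max_vU_j(v)$, where $v$ ranges over that module's cached indices. Extend $V_0$ by (1) with $\eta=0$.

By Lemma 3(c), Table 1 and (7)–(8), the relative values of the core and module states lie in $[-3K_k,3K_k]$ under any counting policies of index at most $\tau+1$. A penalty action therefore has relative value at most $(3-M)K_k/2<-3K_k-1$, so it is worse than a regular action by more than one.

It follows that $V_0$ satisfies (2) with $\eta=0$ on $F\setminus\{\omega\}$. At $o$ this is (5), and at the gates and hubs it is (9). At the frontier ports it holds by definition, and at the decision states of exposed modules it holds by Lemma 3(b).

Normalise the solution found in Step 2 so that $V(\omega)=0$. Lemma 8 in Appendix A gives $|V^{\mathcal L}-V_0^{\mathcal L}|\le\epsilon/4$ for every $\mathcal L$. Every comparison of actions with margin at least $\epsilon$ therefore remains strict. So Step 2 selects $\sigma_{\tau+1}$ in the exposed modules, and no port ever selects its penalty action.

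By Lemma 2, an improvement in Step 3 acts on all or none of the decision states of a hidden module. If it acts on them, Lemma 3(b) shows that the result is $\sigma_{\tau+1}$, whether the previous index was $\tau$ or $\tau+1$. Thus no index decreases, and all final indices lie in $\{\tau,\tau+1\}$.

Finally, Eq. (2) at $\omega$ says that $\eta_s$ is $\zeta$ times the mean of $V$ over $C$. The mean of $V_0$ over $C$ is $2\bar x$, which gives (14). ∎

### 4.3. The main theorem

Let $\mathcal L_0$ use $\sigma_0$ in every module, with actions in the core that maximise the average reward subject to this choice.

**Theorem 5.** *Let $k,m\ge2$ and start Algorithm 1 on $\mathbf M(k,m)$ from $\mathcal L_0$. Then*

$$\eta^*-\eta_s\ \ge\ 0.99\,\big(\eta^*-\eta^{\mathcal L_0}\big)\ >\ 0 \tag{15}$$

*holds in each of the following cases:*

*(i) for all $s\le2^k-1$, in every run;*

*(ii) for all $s\le m(2^k-1)$, in every run that always uses the natural partition and improves at most one subset per round.*

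*Proof.* We apply Lemma 4 inductively. In case (i), the largest index grows by at most one per round, so round $s$ has phase at most $s-1$. In case (ii), the sum of the indices grows by at most one per round, so round $s$ has phase at most $\lfloor(s-1)/m\rfloor$. In both cases the phase is at most $2^k-2$, and thus $t<2^{k-1}$. Lemma 3(c) with $\kappa=k-1$ and Eq. (14) give

$$|\eta_s|\le7\zeta K_{k-1}.$$

The same bound holds for $\eta^{\mathcal L_0}$, which equals $\eta_1$ under the natural partition.

To bound $\eta^*$, apply Lemma 4 to a history consisting of one policy in which every module has index $2^k-1$. Then $t=2^{k-1}$, and Lemma 3(c) gives

$$\bar x\ \ge\ \frac{2K_k-2|C|\alpha_k}{|C|}\ \ge\ \frac{K_k}{M}\ =\ M^2K_{k-1}.$$

By (3) and (14), $\eta^*\ge\zeta M^2K_{k-1}>0$. Since $M\ge192$, both $|\eta_s|$ and $|\eta^{\mathcal L_0}|$ are at most $\eta^*/1000$. This implies (15). ∎

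For $m=2$ the instance has $N=13k+8$ states. Every run therefore needs at least $2^{(N-8)/13}$ rounds to close more than 1% of the initial gap. By (3), the bound (15) also holds with $\eta^{\mathcal L_{s-1}}$ in place of $\eta_s$.

**Remark 1.** Case (i) allows each round to optimise jointly over all states except the $3k$ decision states of one module, and the omitted module may change from round to round. These states are less than a fraction $1/m$ of $S$. For any fixed $\delta>0$, taking $m\ge1/\delta$ thus gives a bound of $2^{\Omega(N)}$ rounds even for runs in which every round optimises exactly over more than $(1-\delta)N$ states.

## 5. Sharpness and scope

A standard counting argument for column generation shows that case (ii) has the right order.

**Lemma 6.** *Consider an MDP as in Section 2 with at most four actions per state, and fix a proper partition. From any initial policy, some run that improves one subset per round attains $\eta_s=\eta^*$ with $s\le1+\sum_l(4^{|I_l|}-1)$.*

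*Proof.* Keep every policy in the cache. Repeating Step 3 on $I_l$, retaining the current action in case of ties, is policy iteration for a transient problem with terminal values $V$. It ends with a policy $d_l$ on $I_l$ that maximises $V^{\mathcal L}$ at all states of $I_l$.

If some $d_l$ is not the restriction of a cached policy, improve that subset. This can happen at most $\sum_l(4^{|I_l|}-1)$ times. Otherwise, extend $V$ using $d_l$ on each $I_l$. A state of $B_l$ can enter no interior other than $I_l$, so (2) shows that this extension satisfies the optimality equation of the original MDP on $F$. It does so on each $I_l$ by the choice of $d_l$. Hence $\eta_s=\eta^*$. ∎

Let $T(m,d)$ be the number of rounds that the best run with a fixed partition and one improved subset per round needs to attain $\eta^*$, in the worst case. The worst case is over MDPs with at most four actions per state, initial policies, and proper partitions with $m$ non-empty interiors of at most $d$ states.

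**Corollary 7.** *For $m\ge2$ and $d\ge6$,*

$$m\big(2^{\lfloor d/3\rfloor}-1\big)\ <\ T(m,d)\ \le\ m\,4^d.$$

*Proof.* Apply Theorem 5(ii) with $k=\lfloor d/3\rfloor$, and Lemma 6. ∎

**Remark 2.** The penalty actions serve only to make Lemma 2 hold for every proper partition. Without them its conclusions still hold for the natural partition. Theorem 5 then remains valid for that partition, with three actions per state.

**Remark 3.** The lower bound uses two features of Algorithm 1: an improvement acts on a whole interior, and the frontier values come from (2). It does not cover methods that update selected states or columns of a subset, use other trial values on the frontier, or truncate the MDP. The instances have exponentially small transition probabilities, and the gap in (15) is measured relative to the initial gap. The result is therefore compatible with the good performance that Alexandre et al. (2025) observe on queuing and inventory models.

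## 6. Concluding remarks

The finite convergence of distributed time aggregation cannot be strengthened to a polynomial bound. This remains so with the best sequence of proper partitions, the best update order, exact subproblem solutions and an unlimited cache, although linear programming solves the same instances in polynomial time. For a fixed partition and at most four actions per state, the worst-case number of single-subset rounds under the best schedule is linear in the number of interiors and exponential in their size.

A polynomial guarantee must therefore restrict the MDP or change the update itself. Our instances have many frontier states per subset. It would be interesting to know whether a superpolynomial bound for every order also holds with one frontier state per subset and data of polynomial bit length.

## Appendix A. The effect of the average reward

The process spends almost all its time at $\omega$, so the term $\eta$ in (1) and (2) is too small to affect the comparisons in Section 4.

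**Lemma 8.** *Fix a proper partition of $\mathbf M(k,m)$ and a cache. Let $(V,\eta)$ solve (2) with $V(\omega)=0$. Let $V_0$ satisfy $V_0(\omega)=0$ and solve (2) on $F\setminus\{\omega\}$ with $\eta$ replaced by $0$. Then, for every policy $\mathcal L$,*

$$\max_{i\in S}\big|V^{\mathcal L}(i)-V_0^{\mathcal L}(i)\big|\le\epsilon/4,$$

*where the two extensions use $\eta$ and $0$, respectively.*

*Proof.* For a fixed scalar $\eta$, the equations (2) on $F\setminus\{\omega\}$ are the Bellman equations of a finite total reward problem with terminal state $\omega$. By Lemma 1, every strategy terminates. For such problems the Bellman equations have a unique solution, which is the optimal expected total reward (Bertsekas & Tsitsiklis, 1991).

Thus $V^{\mathcal L}(i)$ is the largest expected sum of $r-\eta$ before reaching $\omega$, over the strategies that follow $\mathcal L$ until they reach $F$ and then use the actions of the embedded problem. The value $V_0^{\mathcal L}(i)$ is the largest expected sum of $r$ over the same strategies. By Lemma 1, the two differ by at most $12|\eta|/\epsilon$.

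Since $|r|\le1/\epsilon$, Eq. (3) gives $|\eta|\le1/\epsilon$, and hence $|V|\le24/\epsilon^2$. Eq. (2) at $\omega$ then gives $|\eta|\le24\zeta/\epsilon^2=24\epsilon^3$. The difference is therefore at most $288\epsilon^2\le\epsilon/4$. ∎
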